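\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\title{Learning-NUM: A Short Proof of the Regret Bound\\ under Queueing Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Learning-NUM problem of Fu and Modiano, an operator chooses job sizes and network actions without knowing the users' utility functions, and sees the utility of a job only when the job leaves the network. Their main theorem states that, with work-conserving links and acyclic routes, the Parallel Gradient Sampling Max-Weight policy has regret $\tilde O(T^{3/4})$. We give a short, elementary proof for the same policy and the same parameters. We apply the usual quadratic drift inequality to the part of the backlog above a threshold, and find that every queue is $O(\sqrt T)$ on \emph{every} sample path. This replaces the negative-drift argument and the tail bound behind the original proof. As a by-product, the regret bound becomes $O(T^{3/4})$ with no logarithmic factor, and Slater's condition is not needed.
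\end{abstract}

\section{Introduction}

Network Utility Maximization (NUM) asks how much traffic each user should be allowed to send through a shared network. Both its static form \cite{kelly} and its stochastic form \cite{nml} take the utility functions as given. Fu and Modiano \cite{fm} introduced Learning-NUM, in which these functions must be learned from delivered jobs, so that the feedback is delayed by the queues that the operator creates. Their Parallel Gradient Sampling Max-Weight (P-GSMW) policy combines gradient estimation \cite{flaxman}, Max-Weight scheduling \cite{te} and parallel copies of a learner \cite{joulani}. Their main result \cite[Theorem~2]{fm} bounds its regret by $\tilde O(T^{3/4})$. Later work on unknown utilities treats other policies, for bipartite systems \cite{elastic,joint} and for adversarial networks \cite{dai}. The only proof of this theorem that we know is that of \cite{fm}.

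The main difficulty is to control the \emph{largest} backlog over the horizon, because it determines how many copies of the learner are created. The proof in \cite{fm} derives a negative expected drift from Slater's condition. It then invokes an exponential tail bound for processes with negative drift \cite{ynw}, of the type due to Hajek \cite{hajek}, and takes a union bound over time. To bound the utility, it introduces a static program over the capacity region, a restricted version of that program, a randomized schedule that supports the restricted optimum, and smoothed utility functions.

In this paper, we prove the theorem without any of these tools. The main observation is that the backlog is small for a deterministic reason. When a source queue exceeds a threshold $\theta=O(\sqrt T)$, its source injects only $2/\sqrt T$ units per slot. Max-Weight never sends traffic from a shorter queue to a longer one. Together, these facts bound the backlog above $\theta$ by $O(\sqrt T)$ for every sequence of network states. The sure bound also simplifies the utility analysis. We can afford a benchmark that is infeasible by $1/\sqrt T$, so we compare P-GSMW directly with the rounded average job sizes of a competing policy.

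The individual devices have precedents. The quadratic drift inequality goes back to \cite{te}. Sure queue bounds from sources that shut off above a threshold appear in the work of Neely, e.g., \cite{universal}. Here the sources never shut off, and we reach the interior queues by truncation, as in Stampacchia's proof of the maximum principle (see \cite{brezis}). Our Theorem~\ref{thm:upper} is a weak-duality form of \cite[Theorem~1]{fm}. The projection inequality is standard \cite{zinkevich,ynw}. As in \cite{fm,joulani}, we telescope it within each copy of the learner and bound the number of copies by the delay. No result of these works is used without proof.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:upper} bounds the utility of an arbitrary policy. Section~\ref{sec:policy} recalls P-GSMW and proves the regret bound. Section~\ref{sec:conclusion} concludes.

\section{Model and Problem Formulation}\label{sec:model}

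We use the model of \cite{fm}. We also keep the convention under which P-GSMW is defined and analyzed there: one slot stands for two elementary slots with a common state and action. Throughout, $C$ denotes a constant that may change from line to line. It depends neither on $T$ nor on the policy used for comparison.

\subsection{Traffic Model and Network Dynamics}

The network is a finite directed graph $(\mathcal V,\mathcal E)$ with $K$ job classes. Class $k$ has source $s_k$ and destination $d_k$. The network states $\omega(1),\dots,\omega(T)$ are i.i.d. In slot $t$, the operator sees $\omega(t)$, injects two jobs of each class with sizes in $[0,B]$, and picks an action $\bm x(t)\in\mathcal X$. We write $2r_k(t)$ for the total size of the two class-$k$ jobs. Link $(i,j)$ can then carry $2A_{ij}^k(t)$ units of class-$k$ traffic, where $A_{ij}^k(t)=A_{ij}^k(\omega(t),\bm x(t))\in[0,A]$. Service is First-In-First-Out (FIFO). The rates are \emph{downward closed}: setting one coordinate of a feasible rate vector to zero gives a rate vector that is feasible in the same state.

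Let $Q_i^k(t)$ be the class-$k$ backlog of node $i$ at the start of slot $t$. The network starts empty, and $Q_{d_k}^k(t)=0$ for all $t$. From the Lindley recursion of \cite{fm} we need only the consequence
\begin{equation}\label{eq:queue}
Q_i^k(t+1)\le [Q_i^k(t)-b_i^k(t)]^+ + a_i^k(t),
\end{equation}
where
\[
a_i^k(t)=2r_k(t)\mathbf 1\{i=s_k\}+2\sum_j A_{ji}^k(t),\qquad b_i^k(t)=2\sum_j A_{ij}^k(t).
\]

\subsection{Utility Model}

A class-$k$ job of size $r$ earns utility $f_k(r)$ upon delivery, and this value is revealed at the same moment. Each $f_k:[0,B]\to[0,D]$ is non-decreasing, concave and $L$-Lipschitz.\footnote{Nonnegativity is implicit in \cite{fm}, whose upper bound values an undelivered job at $f_k(0)$.}

\subsection{Problem Formulation}

Let $U(\pi,T)$ be the utility of the jobs that policy $\pi$ delivers within the horizon. An admissible policy uses only what it has observed so far. Let $\bar\Pi$ be the set of all policies, including those that know the $f_k$ and the distribution of the states.

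\begin{definition}[Regret]
$R(\pi,T)=\sup_{\pi^*\in\bar\Pi}\E[U(\pi^*,T)]-\E[U(\pi,T)]$.
\end{definition}

\section{Upper Bound on the Optimal Utility}\label{sec:upper}

Call $\bm q=(q_i^k)$ a \emph{height vector} if it is nonnegative and $q_{d_k}^k=0$ for every $k$. Its maximum weight in state $\omega$ is
\[
W(\bm q,\omega)=\max_{\bm x\in\mathcal X}\sum_{k,(i,j)}A_{ij}^k(\omega,\bm x)\,(q_i^k-q_j^k).
\]
As in \cite{fm}, the maximum is taken to be attained. Downward closure allows us to delete the negative terms of this sum, which gives two facts.
\begin{itemize}
\item[(W1)] A maximizing action has $A_{ij}^k(\omega,\bm x)=0$ whenever $q_i^k<q_j^k$.
\item[(W2)] Every action satisfies $\sum_{k,(i,j)}A_{ij}^k(\omega,\bm x)\,[q_i^k-q_j^k]^+\le W(\bm q,\omega)$.
\end{itemize}

\begin{theorem}\label{thm:upper}
For every $\pi^*\in\bar\Pi$ there is $\bar{\bm r}\in[0,B]^K$ such that $\E[U(\pi^*,T)]\le 2T\sum_k f_k(\bar r_k)$ and
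\begin{equation}\label{eq:dual}
\sum_k q_{s_k}^k\bar r_k\le \E_\omega[W(\bm q,\omega)]\quad\text{for every height vector }\bm q.
\end{equation}
\end{theorem}

\begin{proof}
Let $2T\bar r_k$ be the expected total size of the class-$k$ jobs that $\pi^*$ delivers. Regard each undelivered job as having size $0$. Since $f_k(0)\ge0$, Jensen's inequality gives the first claim.

Along any walk from $s_k$ to $d_k$, the differences $q_i^k-q_j^k$ add up to $q_{s_k}^k$. Summing over all delivered traffic and using (W2), we get
\[
2T\sum_k q_{s_k}^k\bar r_k\le \E\sum_{t=1}^T\sum_{k,(i,j)}2A_{ij}^k(t)\,[q_i^k-q_j^k]^+\le 2T\,\E_\omega[W(\bm q,\omega)].\qedhere
\]
\end{proof}

\section{Online Scheduling Policy}\label{sec:policy}

\subsection{The P-GSMW Policy}

The policy \cite[Algorithm~2]{fm} has positive parameters $\alpha$, $V$ and $\delta\le B/2$. It keeps a pool of \emph{instances}, initially empty, each of which stores a vector in $[\delta,B-\delta]^K$. An instance is \emph{fresh} if all the jobs of its latest invocation have been delivered, and \emph{stale} otherwise. Slot $t$ proceeds as follows.

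\begin{enumerate}
\item Choose an action $\bm x(t)$ that attains $W(\bm Q(t),\omega(t))$.
\item If some instance is fresh, invoke any such instance. With $(r_k)$ its stored vector, set
\begin{equation}\label{eq:update}
r_k(t)=\mathcal P\Big[r_k+\frac{Vg_k-Q_{s_k}^k(t)}{\alpha}\Big],\qquad
g_k=\frac{f_k(r_k+\delta)-f_k(r_k-\delta)}{2\delta}\in[0,L],
\end{equation}
where $\mathcal P$ is the projection onto $[\delta,B-\delta]$. If no instance is fresh, create and invoke a new one, and set $r_k(t)=\delta$ for all $k$.
\item Store $(r_k(t))$ in the invoked instance. For each $k$, inject jobs of sizes $r_k(t)+\delta$ and $r_k(t)-\delta$.
\end{enumerate}
We denote this policy by $\pi$, and the number of instances it creates by $N$.

\subsection{Policy Analysis}

Fu and Modiano prove their theorem under an assumption stated in their appendix, namely that routes are acyclic and links are work conserving. They leave the second term undefined. For FIFO links, we spell it out as follows.

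\begin{assumption}\label{as:work}
Under $\pi$, every job follows one acyclic route to its destination. Each link $e$ on these routes has a bounded capacity $c_e(\omega)\ge0$ with positive mean. While a job waits to cross $e$, the work made up of this job and the traffic queued ahead of it is served at rate at least $c_e(\omega(t))$.
\end{assumption}

\begin{theorem}\label{thm:regret}
Fix $\eta>0$, and let $\alpha=2K\sqrt T/\eta$, $V=T^{1/4}$ and $\delta=T^{-1/2}$. Under Assumption~\ref{as:work}, P-GSMW satisfies
\[
R(\pi,T)=O(T^{3/4}).
\]
With or without the assumption, it satisfies $R(\pi,T)\le C\big(T^{3/4}+T^{1/4}\,\E[N]\big)$.
\end{theorem}

\noindent\textbf{Remark:} (i) In \cite{fm}, $\eta$ is the slack in Slater's condition. Here it may be any positive constant. (ii) Work conservation is a real restriction, here as in \cite{fm}, because Max-Weight by itself can leave a short queue unserved for a long time \cite{ji}. Its only role in \cite{fm} is to supply the inequality $N\le C\max_t\sum_{i,k}Q_i^k(t)$, which is stated there without proof. The $O(T^{3/4})$ bound holds under \emph{any} reading of the assumption that supplies this inequality, since Proposition~\ref{prop:queue} then gives $N=O(\sqrt T)$ at once.

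\medskip
We now prove Theorem~\ref{thm:regret}. Fix $\pi^*\in\bar\Pi$, take $\bar{\bm r}$ from Theorem~\ref{thm:upper}, and let $u_k=\mathcal P[\bar r_k]$, so that $|u_k-\bar r_k|\le\delta$. Following \cite{fm}, we separate a utility regret from a queueing regret, the latter being the value of the undelivered jobs.

\begin{lemma}\label{lem:split}
$\displaystyle \E[U(\pi^*,T)]-\E[U(\pi,T)]\le 2\,\E\sum_{t,k}\big[f_k(u_k)-f_k(r_k(t))\big]+2KD\,\E[N]+4KL\delta T$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:upper}, $\E[U(\pi^*,T)]\le 2T\sum_k(f_k(u_k)+L\delta)$. Each class-$k$ job that $\pi$ injects in slot $t$ is worth at least $f_k(r_k(t))-L\delta$. An undelivered job belongs to the latest invocation of its instance. Hence at most $2KN$ jobs are undelivered, each worth at most $D$.
\end{proof}

The next two lemmas describe the job-size updates and the queue updates. Both hold on every sample path.

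\begin{lemma}\label{lem:update}
For each class $k$,
\[
V\sum_t\big[f_k(u_k)-f_k(r_k(t))\big]\le\sum_t Q_{s_k}^k(t)\,(u_k-r_k(t))+C(T+\alpha N).
\]
\end{lemma}

\begin{proof}
Drop the index $k$. Suppose that slot $t$ moves an instance from $r$ to $r'=r(t)$ by \eqref{eq:update}, with slope $g$ and source backlog $Q$. The function $z\mapsto f(z)-gz$ is concave and $L$-Lipschitz, and it takes equal values at $r\pm\delta$. It therefore attains its maximum within $\delta$ of $r$, so
\[
f(u)-f(r')\le g(u-r')+L\delta+L|r'-r|.
\]
Since $r'$ is a projection onto an interval that contains $u$,
\[
(Vg-Q)(u-r')\le\alpha(r'-r)(u-r')=\tfrac\alpha2\big[(u-r)^2-(u-r')^2-(r'-r)^2\big].
\]
Multiply the first inequality by $V$ and insert the second. As $VL\delta\le C$ and $VL|r'-r|-\frac\alpha2(r'-r)^2\le V^2L^2/(2\alpha)\le C$, we get
\[
V[f(u)-f(r')]\le Q(u-r')+\tfrac\alpha2\big[(u-r)^2-(u-r')^2\big]+C.
\]
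Over the updates of one instance, the middle term telescopes to at most $\alpha B^2/2$. In the slot that creates the instance we have $r'=\delta\le u$, so $V[f(u)-f(r')]\le Q(u-r')+VD$. Sum over the $N$ instances and use $V\le C\alpha$.
\end{proof}

\begin{lemma}\label{lem:drift}
Let $\theta\ge0$ and $q_i^k(t)=[Q_i^k(t)-\theta]^+$. Then, in the Euclidean norm and with $C$ independent of $\theta$,
\begin{equation}\label{eq:drift}
\|\bm q(t+1)\|^2-\|\bm q(t)\|^2\le C+4\sum_k q_{s_k}^k(t)\,r_k(t)-4\sum_{k,(i,j)}A_{ij}^k(t)\big(q_i^k(t)-q_j^k(t)\big).
\end{equation}
\end{lemma}

\begin{proof}
Consider one queue, and write $Q,q,a,b$ for its quantities in slot $t$. By \eqref{eq:queue},
\[
q(t+1)\le[Q-\theta-b]^++a\le[q-b]^++a.
\]
Squaring gives $q(t+1)^2\le q^2+2q(a-b)+a^2+b^2$. Sum over all queues, and note that $a$ and $b$ are bounded.
\end{proof}

We use Lemma~\ref{lem:drift} twice: with a high threshold for the queueing regret, and with $\theta=0$ for the utility regret.

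\subsubsection{Queueing Regret}

\begin{proposition}\label{prop:queue}
For every sequence of network states, $Q_i^k(t)\le C\sqrt T$ for all $i$, $k$ and $t\le T+1$.
\end{proposition}

\begin{proof}
Take $\theta=\alpha B+VL=O(\sqrt T)$ in Lemma~\ref{lem:drift}, and let $M=\max_{t\le T+1}\|\bm q(t)\|$.

If $q_{s_k}^k(t)>0$, then $r_k(t)=\delta$. Indeed, either the instance is new, or the argument of $\mathcal P$ in \eqref{eq:update} is less than $B+(VL-\theta)/\alpha=0$. So the first sum in \eqref{eq:drift} is at most $K\delta M$.

If $A_{ij}^k(t)>0$, then $Q_i^k(t)\ge Q_j^k(t)$ by (W1), and hence $q_i^k(t)\ge q_j^k(t)$. So the second sum in \eqref{eq:drift} is nonnegative.

Summing \eqref{eq:drift} up to the time at which $M$ is attained gives
\[
M^2\le CT+4K\delta TM=CT+4K\sqrt T\,M.
\]
Thus $M\le C\sqrt T$, and every queue is at most $\theta+M$.
\end{proof}

It remains to pass from the backlog to the number of instances. This is the only use of Assumption~\ref{as:work}.

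\begin{proposition}\label{prop:instances}
Under Assumption~\ref{as:work}, $\E[N]\le C\sqrt T$.
\end{proposition}

\begin{proof}
When the last instance is created, the other $N-1$ are stale, and they were last invoked in distinct slots. So some job has stayed in the network for $N-1$ consecutive slots.

By Proposition~\ref{prop:queue}, the total traffic in the network is always less than some deterministic $H=\Theta(\sqrt T)$. Let $\mu>0$ be the least mean capacity, and cut the horizon into blocks of $m=\lceil 2H/\mu\rceil$ slots. Call a complete block \emph{bad} if the capacities of some link over the block add up to less than $H$. By Chebyshev's inequality, a block is bad with probability at most $C/m$. The number $Z$ of bad blocks therefore has $\E[Z]\le CT/m^2\le C$.

In every complete block of its stay that is not bad, our job crosses a link, and its route has fewer than $|\mathcal V|$ links. Allowing for two incomplete blocks, we get $N-1\le(|\mathcal V|+Z+2)\,m$. Now take expectations.
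\end{proof}

\subsubsection{Utility Regret}

The height vector $\bm Q(t)$ is independent of $\omega(t)$, so we may apply \eqref{eq:dual} to it conditionally. We also have $u_k\le\bar r_k+\delta$, and $\delta Q_{s_k}^k(t)\le C$ by Proposition~\ref{prop:queue}. Hence
\[
\E\sum_k Q_{s_k}^k(t)\,u_k\le\E[W(\bm Q(t),\omega(t))]+C.
\]
With $\theta=0$, the last sum in \eqref{eq:drift} equals $W(\bm Q(t),\omega(t))$. Summing \eqref{eq:drift} over $t$ and using $\bm Q(1)=0$ gives
\[
\sum_t W(\bm Q(t),\omega(t))\le\sum_{t,k}Q_{s_k}^k(t)\,r_k(t)+CT.
\]
These two inequalities show that $\E\sum_{t,k}Q_{s_k}^k(t)(u_k-r_k(t))\le CT$. By Lemmas~\ref{lem:split} and~\ref{lem:update},
\[
\E[U(\pi^*,T)]-\E[U(\pi,T)]\le C\Big(\frac{T+\alpha\E[N]}{V}+\E[N]+\delta T\Big)\le C\big(T^{3/4}+T^{1/4}\,\E[N]\big).
\]
Taking the supremum over $\pi^*$ proves the second claim of Theorem~\ref{thm:regret}. The first follows from it by Proposition~\ref{prop:instances}.\qed

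\section{Conclusion and Future Directions}\label{sec:conclusion}

We derived the regret bound of Fu and Modiano from one projection inequality and one drift inequality, the latter used at two thresholds. The argument gives $O(T^{3/4})$ regret, together with an $O(\sqrt T)$ backlog bound that holds for arbitrary network states.

Work conservation enters only through the number of instances. It is natural to ask which weaker conditions still give $\E[N]=O(\sqrt T)$. We have also not addressed the question raised in \cite{fm} of whether the exponent $3/4$ can be lowered.

\begin{thebibliography}{99}

\bibitem{fm} X.~Fu and E.~Modiano. Learning-NUM: Network utility maximization with unknown utility functions and queueing delay. arXiv:2012.09222, 2020. Also in \emph{Proc.\ ACM MobiHoc}, 2021. Our references and comparisons are to the arXiv version.

\bibitem{kelly} F.~Kelly, A.~Maulloo and D.~Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. \emph{Journal of the Operational Research Society}, 49(3), 1998.

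\bibitem{nml} M.~J. Neely, E.~Modiano and C.-P. Li. Fairness and optimal stochastic control for heterogeneous networks. \emph{IEEE/ACM Transactions on Networking}, 16(2), 2008.

\bibitem{flaxman} A.~Flaxman, A.~Kalai and H.~B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In \emph{Proc.\ SODA}, 2005.

\bibitem{te} L.~Tassiulas and A.~Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. \emph{IEEE Transactions on Automatic Control}, 37(12), 1992.

\bibitem{joulani} P.~Joulani, A.~Gy\"orgy and C.~Szepesv\'ari. Online learning under delayed feedback. In \emph{Proc.\ ICML}, 2013.

\bibitem{elastic} X.~Fu and E.~Modiano. Elastic job scheduling with unknown utility functions. \emph{Performance Evaluation}, 152, 2021.

\bibitem{joint} X.~Fu and E.~Modiano. Joint learning and control in stochastic queueing networks with unknown utilities. \emph{Proceedings of the ACM on Measurement and Analysis of Computing Systems}, 2022.

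\bibitem{dai} Y.~Dai and L.~Huang. Adversarial network optimization under bandit feedback: maximizing utility in non-stationary multi-hop networks. arXiv:2408.16215, 2024.

\bibitem{ynw} H.~Yu, M.~J. Neely and X.~Wei. Online convex optimization with stochastic constraints. In \emph{Proc.\ NeurIPS}, 2017. arXiv:1708.03741.

\bibitem{hajek} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability}, 14(3), 1982.

\bibitem{universal} M.~J. Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. arXiv:1001.0960, 2010.

\bibitem{brezis} H.~Brezis. \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}. Springer, 2011.

\bibitem{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{Proc.\ ICML}, 2003.

\bibitem{ji} B.~Ji, C.~Joo and N.~B. Shroff. Delay-based back-pressure scheduling in multihop wireless networks. arXiv:1011.5674, 2010.

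\end{thebibliography}

\end{document}
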